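# Asymptotics of Trained Two-Layer Networks Beyond the Linear Scaling Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random feature regression describes a two-layer network whose first layer is frozen. We derive sharp asymptotics when both layers are optimized. The covariates are Gaussian in dimension $d$, the sample size satisfies $n/d\to\infty$, the activation is Lipschitz, and the target is essentially arbitrary. The output weights carry an $\ell_1$ penalty, which for ReLU is weight decay. They are either nonnegative, or signed with an arbitrarily small additional penalty on correlations between neurons.

We prove that Gaussian equivalence survives feature learning: every near-minimizer has the test and training errors of a convex denoising problem in Gaussian white noise. This includes teachers of extensive width at $n\asymp d^2$. For ReLU networks and targets with $k$ directions, $1\ll k\ll d$, we analyze the denoising problem at $n\sim\alpha kd$ through the ground states of a spherical spin glass. We obtain the full learning curve for quadratic targets and the exact learning threshold for ReLU teachers.

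## 1 Introduction

Suppose that we observe $n$ independent pairs $(x_i,y_i)$, with $y_i=f_*(x_i)+\varepsilon_i$, and fit a two-layer network
$$f(x)=f_0(x)+\sum_{j\le p}a_j\,\sigma(\langle w_j,x\rangle),\qquad w_j\in\mathbb S^{d-1},\quad f_0\text{ affine}.\tag{1}$$

Hu, Lu and Misiakiewicz [HLM24] studied ridge regression on the $a_j$, with spherical data and random frozen $w_j$. They computed the test error at every polynomial scaling. Their answer is a staircase: nothing of degree two is learned until both $n$ and $p$ are of order $d^2$. They also found that the answer does not change when the vector of all orthogonal polynomials of $x$ is replaced by a Gaussian vector, and they cautioned that this fails in general for other losses and penalties.

The frozen model is a substitute for the network in which the $w_j$ are trained. For that network, two questions arise.

1. What is its test error when the sample size is just large enough for features to be learned, and how wide must it be?
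2. Does Gaussian equivalence hold when the features depend on the data?

We answer both for minimizers, over all the parameters in (1), of
$$J_n=\frac1{2n}\sum_{i\le n}\big(y_i-f(x_i)\big)^2+\lambda\sqrt{\frac dn}\sum_j|a_j|+\gamma\Big\|\sum_j|a_j|\,w_jw_j^{\mathsf T}\Big\|_F^2 .\tag{2}$$
For ReLU, the first penalty is equivalent to weight decay on both layers [NTS15]. We treat two cases.

- **(P)** The $a_j$ are nonnegative and $\gamma\ge0$. This includes pure weight decay.
- **(S)** The $a_j$ have arbitrary signs and $\gamma>0$ is any fixed constant.

### 1.1 Summary of the asymptotics

**General targets.** For every $n\gg d$, the trained network has the same errors as a penalized denoiser of $f_*$ in white noise. The noise level is the network's own root mean square prediction error divided by $\sqrt n$ (Theorem 1). Any width $p\gg n/d$ gives these errors.

**An explicit learning curve.** For ReLU and a quadratic target of rank $k$, the errors at $n\sim\alpha kd$ are given by a minimization over three scalars (Theorem 2).

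**A sharp threshold.** For a teacher with $k$ orthogonal ReLU neurons, the network starts to learn the nonlinear part at an explicit value of $n/(kd)$ (Theorem 3).

### 1.2 Related work

Bach [Bac17] proved risk bounds for networks with an $\ell_1$ penalty on the output weights. Celentano, Misiakiewicz and Montanari [CMM21] showed that the corresponding optimization is hard in the worst case. Our results concern its solutions.

The closest sharp results are for the quadratic activation, where the network is a matrix sensing model. Erba, Troiani, Zdeborová and Krzakala [ETZK25] derived its errors under weight decay at $n\asymp d^2$; see also [MTM+24, GTX+26, MBB26]. For general activations, Bayes-optimal learning of wide teachers is studied in [BCN+25, NB26]. Montanari and Urbani [MU25] analyze training dynamics after approximating the network by a Gaussian process. We know of no earlier proof of Gaussian equivalence for (2) with a non-quadratic activation.

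For fixed features, Gaussian equivalence is proved in [HL22, MS22], and we use the free-energy interpolation of Montanari and Saeed. That method needs every predictor to be asymptotically normal, which fails here even for a single neuron. Wen et al. [WHL+25] repair a related failure for random features by conditioning on the directions of the target. We also condition, but on a structure that the optimizer may choose from the data.

The passage from Gordon's theorem [Gor88, TOH15] to a denoising problem follows the analysis of the Lasso in [CMW23]. The spin glass results come from [CS17, JT17, Sub21]. Large orthogonal families of near-ground states also appear in [HS23].

### 1.3 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$ under the law of $(x,\varepsilon)$. The subscript $n$ denotes their empirical versions. The Euclidean norm of a vector and the mass of a measure are written $|\cdot|$. Constants $c,C$ do not depend on $d$, and "w.h.p." means with probability tending to one as $d\to\infty$. Throughout,
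$$t=\sqrt{d/n}\to0 .$$

## 2 Main Results

### 2.1 Functional space

Let $x\sim\mathsf N(0,I_d)$. Let $\mathsf P_j$ be the projection onto the $j$-th Wiener chaos, and let $\sigma=\sum_j\mu_j\mathrm{He}_j$ in normalized Hermite polynomials. Because $f_0$ is free, we may and do assume $\mu_0=\mu_1=0$ and $\mathsf P_{\le1}f_*=0$. Put $\sigma_w=\sigma(\langle w,\cdot\rangle)$ and $\xi(q)=\sum_j\mu_j^2q^j$.

A network of arbitrary width is a pair $\theta=(a,f_0)$. Here $a$ is a finite positive measure on neurons $(w,\varsigma)$, where the sign $\varsigma$ is $+1$ in case (P) and $\pm1$ in case (S). Set
$$f_\theta=f_0+\int\varsigma\,\sigma_w\,da,\qquad \Sigma_a=\int ww^{\mathsf T}da,\qquad \Omega(\theta)=\lambda t|a|+\gamma\|\Sigma_a\|_F^2 .\tag{3}$$
Then $J_n(\theta)=\frac12\|y-f_\theta\|_n^2+\Omega(\theta)$. The errors of interest are $R_{\sf test}=\|f_\theta-f_*\|^2$ and $R_{\sf train}=\|y-f_\theta\|_n^2$.

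Let $G$ be white noise on $L^2$, independent of the data. Thus $G$ is a centered Gaussian process with $\mathbb E\,G(f)G(g)=\langle f,g\rangle$. The field $H(w)=G(\sigma_w)/\sqrt d$ has covariance $\xi(\langle w,w'\rangle)/d$, so it is a spherical spin glass.

### 2.2 Assumptions

**Assumption 1.** The activation $\sigma$ is fixed and Lipschitz, and $\mu_2\neq0$.

**Assumption 2.** The target $f_*=f_{*,d}$ is deterministic, and the family $(f_{*,d}^2)_d$ is uniformly integrable. The noise is independent of $x$ and has a fixed law with mean zero and variance $\rho^2>0$.

ReLU, GELU and softplus satisfy Assumption 1. No representation of $f_*$ by a network is required.

### 2.3 Statement of the main theorems

**Definition 1 (Sequence model).** Let
$$u(\theta)=\|y-f_\theta\|-\frac{G(f_\theta)}{\sqrt n},\qquad \Phi(\theta)=\tfrac12\,u(\theta)_+^2+\Omega(\theta),\tag{4}$$
where $\|y-f\|^2=\rho^2+\|f-f_*\|^2$. Let $\theta^G$ minimize $\Phi$, and put $f^G=f_{\theta^G}$, $r^G=\|y-f^G\|$ and $b^G=u(\theta^G)$.

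We show below that, w.h.p., a minimizer exists, $f^G$ is unique, and $b^G\ge c$. By the first-order conditions, $\theta^G$ then solves the denoising problem
$$\min_\theta\ \tfrac12\|f_\theta-f_*\|^2-\frac{r^G}{\sqrt n}G(f_\theta)+\frac{r^G}{b^G}\,\Omega(\theta).\tag{5}$$

**Theorem 1 (Asymptotics of trained networks).** *Let Assumptions 1 and 2 hold, in case (P) or (S). Fix $\lambda>0$, and let $d\to\infty$ and $n/d\to\infty$. Let $\hat\theta$ be any estimator with $J_n(\hat\theta)\le\inf J_n+o_{\mathbb P}(1)$. Then there are deterministic $r_d,b_d$ with $r^G=r_d+o_{\mathbb P}(1)$ and $b^G=b_d+o_{\mathbb P}(1)$, and*
$$R_{\sf test}(\hat\theta)=r_d^2-\rho^2+o_{\mathbb P}(1),\qquad R_{\sf train}(\hat\theta)=b_d^2+o_{\mathbb P}(1).$$
*More generally, $T(f_{\hat\theta})-T(f^G)\to0$ in probability for every deterministic sequence of 1-Lipschitz functionals $T$ on $L^2$. These conclusions apply to global minimizers of (2) at any width $p$ with $pd/n\to\infty$.*

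For the next two theorems, $\sigma$ is $\sqrt{2\pi}\max(\cdot,0)$ with its affine part removed. Then
$$\xi(q)=q\arcsin q+\sqrt{1-q^2}-1,\qquad \omega(q):=\sqrt{\xi''(q)}=(1-q^2)^{-1/4}.$$
The vectors $u_1,\dots,u_k$ are orthonormal, and
$$k\to\infty,\qquad k/d\to0,\qquad n/(kd)\to\alpha\in(0,\infty).$$

**Definition 2 (Asymptotic formulas for ReLU).** Put
$$\mathsf B(q)=\frac12\Big[q\,\omega(q)+\frac{\arcsin q}{\omega(q)}\Big]+\int_q^1\omega,\qquad
\mathcal E(s)=\inf_{0\le q<1}\Big\{\mathsf B(q)-\frac s2\Big(\omega(q)+\frac1{\omega(q)}\Big)\Big\},\tag{6}$$
and $E_0=\mathcal E(0)=\int_0^1\omega\approx1.198$. Given $F>0$, for $M\ge0$ and $s,\chi\in[0,1]$ let
$$\kappa=\sqrt{\alpha/2}\,Ms,\qquad \mathsf R=F^2-2F\kappa\chi+\kappa^2,\qquad b=\sqrt{\rho^2+\mathsf R}-M\mathcal E(s)-Ms\sqrt{1-\chi}.$$
The limiting problem is
$$\min_{M,s,\chi}\ \tfrac12b_+^2+\lambda M+2\gamma\kappa^2 .\tag{7}$$

**Theorem 2 (Learning curve).** *Let $f_*=Fk^{-1/2}\sum_{l\le k}\mathrm{He}_2(\langle u_l,x\rangle)$, and let $\hat\theta$ be as in Theorem 1. Then $R_{\sf test}\to\mathsf R$ and $R_{\sf train}\to b^2$ in probability, where $\mathsf R$ and $b$ are evaluated at any minimizer of (7).*

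**Theorem 3 (Threshold for a ReLU teacher).** *Let $f_*=k^{-1/2}\sum_{l\le k}\sigma_{u_l}$, so that $\|f_*\|^2=\pi/2-1$, and let $\hat\theta$ be as in Theorem 1. Put $\alpha_c=\rho^2+\pi/2-1$ and assume $\lambda\le E_0\sqrt{\alpha_c}$.*

1. *If $\alpha\le\alpha_c$, then $\|f_{\hat\theta}\|\to0$ and $R_{\sf train}\to(\lambda/E_0)^2$ in probability.*
2. *If $\alpha>\alpha_c$, there is $c>0$ such that $R_{\sf test}\le\|f_*\|^2-c$ w.h.p.*

### 2.4 Discussion

**Choice of width.** The errors stop depending on $p$ once the number of parameters $pd$ is much larger than $n$. For frozen features the corresponding condition is $p\gg n$, and the limit is kernel regression [HLM24]. Here the limit is (5), which learns degree-two structure from order $kd\ll d^2$ samples.

**Reading the formula.** In (7), $M$ is the rescaled total weight. Each neuron places a fraction $s$ of its squared norm in an estimated signal subspace, and $\chi$ is the overlap of that subspace with the true one. The rest of the neuron fits the training residual at rate $\mathcal E(s)$ and has no effect on test points.

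**Scope.** Signed weights with $\gamma=0$ are not covered, and the limit $\lambda\to0$ can only be taken after $d\to\infty$. We do not claim that gradient descent finds near-minimizers.

## 3 Equivalence with a Gaussian Covariate Model

Replacing the orthogonal polynomials of $x_i$ by a Gaussian vector, as in [HLM24], amounts to replacing the residual $y_i-f(x_i)$ by $G_i(y-f)$, where the $G_i$ are independent copies of $G$. For that model, $\Phi$ is the auxiliary problem of the convex Gaussian min-max theorem. The main step of this paper shows that the conclusion of that theorem holds for the network itself. Let
$$\Theta_K=\{\theta:\ t|a|\le K,\ \|\Sigma_a\|_F\le K,\ \|f_0\|\le K\},$$
which is convex and weakly compact.

**Proposition 1.** *Fix $K$, in the setting of Theorem 1. Let $\Psi(f_\theta,\Sigma_a)$ be deterministic, and bounded and Lipschitz on bounded sets, uniformly in $d$. Then*

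*(a) $\inf_{\Theta_K}(J_n+\Psi)\ge\min_{\Theta_{2K}}(\Phi+\Psi)-o_{\mathbb P}(1)$;*

*(b) $\mathbb E\inf J_n\le\mathbb E\min_{\Theta_K}\Phi+o(1)$.*

The proof is in Appendix A. We cover $\Theta_K$ by $e^{o(n)}$ convex cells, inside which *differences* of networks are asymptotically Gaussian. We prove the comparison on each cell. Concentration at exponential rate $n$ then lets us combine the cells.

## 4 Proof of Theorem 1

### 4.1 Some background and notations

We use the standard inequalities for Gaussian and Rademacher processes from [LT91].

Since $\langle\mathsf P_j\sigma_w,\mathsf P_j\sigma_{w'}\rangle=\mu_j^2\langle w,w'\rangle^j$, we have
$$\|\mathsf P_jf_\theta\|\le|\mu_j|\,\|\Sigma_a\|_F\qquad(j\ge2),\tag{8}$$
with equality for $j=2$ in case (P). By (8) and hypercontractivity, the family $\{f_\theta^2:\theta\in\Theta_K\}$ is uniformly integrable.

Let $Z(f)$ be either $G(f)$ or $n^{-1/2}\sum_i\epsilon_if(x_i)$, with independent random signs $\epsilon_i$. The increments of $w\mapsto Z(\sigma_w)$ are sub-Gaussian at scale $C|w-w'|$. Dudley's bound gives
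$$\mathbb E\sup_w|Z(\sigma_w)|\le C\sqrt d,\qquad \mathbb E\sup_{|w-w'|\le\delta}|Z(\sigma_w-\sigma_{w'})|\le C\sqrt{\delta d}.\tag{9}$$
The first bound also holds for the unit ball of affine functions. In particular, w.h.p. $|G(f_\theta)|/\sqrt n\le Ct(|a|+\|f_0\|)$ for all $\theta$.

Let $m$ be the minimum of $\Phi+\Psi$ over a deterministic subset of $\Theta_K$. Then $\sqrt{m+C}$ is a $C/\sqrt n$-Lipschitz function of $G$. Hence
$$\mathbb P(|m-\mathbb Em|>\delta)\le Ce^{-c\delta^2n}\qquad(0<\delta\le1).\tag{10}$$

Finally, we use Maurey's sampling method [Bar93]. Given $\theta\in\Theta_K$, draw $N$ independent neurons from $ta/K$. The missing probability is assigned to an empty neuron. Give each neuron the weight $K/(tN)$, keep $f_0$, and call the result $\theta^N$. If $\|\cdot\|_*$ is a Hilbert seminorm with $\sup_w\|\sigma_w\|_*\le C$, then
$$\mathbb E\|f_{\theta^N}-f_\theta\|_*^2+\mathbb E\|\Sigma_{a^N}-\Sigma_a\|_F^2+t^2\,\mathbb E(|a^N|-|a|)^2\le\frac{C}{t^2N}.\tag{11}$$
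This applies to $\|\cdot\|$. It applies w.h.p. to $\|\cdot\|_n$, because the data matrix has operator norm $O(\sqrt n)$.

### 4.2 From the comparison to the errors

**Lemma 1.** *Fix $C_0$. With probability tending to one as $d\to\infty$ and then $K\to\infty$, we have $\{J_n\le C_0\}\subset\Theta_K$. For some fixed $K_0$, w.h.p. $\{\Phi\le\Phi(0)\}\subset\Theta_{K_0}$.*

*Proof.* On both sets $t|a|\le C$, and in case (S) also $\|\Sigma_a\|_F\le C$. By (8), in both cases $\|f_\theta\|\le C\|\mathsf P_{\le2}f_\theta\|+C$, and it is enough to bound $\|f_\theta\|$.

Hölder's inequality and hypercontractivity give
$$\|\mathsf P_{\le2}f\|\le C\|f\|_{L^{4/3}}\le C\|f\|_{L^1}^{1/2}\|f\|^{1/2}.$$
Thus $\|f_\theta\|\le C\|f_\theta\|_{L^1}+C$. By symmetrization, contraction, (9) and homogeneity,
$$\|f_\theta\|_{L^1}\le\|f_\theta\|_n+O_{\mathbb P}(1)\,t(|a|+\|f_0\|)\qquad\text{for all }\theta.$$
Since $\|f_0\|\le\|f_\theta\|$ and $t\to0$, the first claim follows. On the second set, $\|y-f_\theta\|\le C+Ct(|a|+\|f_0\|)$ directly. ∎

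**Lemma 2.** *Fix $K\ge K_0$. W.h.p., $b^G\ge c$, and every $\theta\in\Theta_K$ satisfies*
$$\Phi(\theta)-\Phi(\theta^G)\ge c\|f_\theta-f^G\|^2+\tfrac12\big(u(\theta)_+-b^G\big)^2.\tag{12}$$

*Proof.* If $t|a^G|\le c_0$ with $c_0$ small, then $b^G\ge\rho/2$. Otherwise, multiply $\theta^G$ by $1-\delta$. This lowers $\Omega$ by at least $\delta\lambda c_0$ and raises $u_+^2/2$ by at most $C\delta\,b^G_++O(\delta^2)$. So $b^G\ge c$ in this case too.

By the first-order conditions, $\theta^G$ minimizes the convex function $b^Gu+\Omega$. Since $\rho>0$, this function is strongly convex in $f_\theta$ on bounded sets. Expanding $u_+^2/2$ around $b^G$ and using $u_+\ge u$ gives (12). ∎

*Proof of Theorem 1.* Let $v=\mathbb E\min_{\Theta_{K_0}}\Phi$. By Lemma 1 and (10), $\min\Phi=v+o_{\mathbb P}(1)$. Proposition 1(a) and Lemma 1 give $\inf J_n\ge v-o_{\mathbb P}(1)$. Together with Proposition 1(b) and $J_n\ge0$, this yields $J_n(\hat\theta)=v+o_{\mathbb P}(1)$. By Lemma 1, we may work on the event $\hat\theta\in\Theta_K$ with $K$ fixed.

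*Test error.* Let $\tau$ be a median of $T(f^G)$. Consider the minima of $\Phi$ over $\Theta_{K_0}\cap\{T\le\tau\}$ and over $\Theta_{K_0}\cap\{T\ge\tau\}$. Each equals $\min\Phi$ with probability at least $1/2-o(1)$. By (10), both are $v+o_{\mathbb P}(1)$. Then (12) gives $T(f^G)=\tau+o_{\mathbb P}(1)$.

Take $\Psi=-c'(T(f)-\tau)^2$ with $c'>0$ small. By (12), $\min_{\Theta_{2K}}(\Phi+\Psi)\ge v-o_{\mathbb P}(1)$. Proposition 1(a) now gives $T(f_{\hat\theta})=\tau+o_{\mathbb P}(1)$. The choice $T(f)=\|y-f\|$ gives the test error.

*Training error.* For small $\delta$ of either sign, (12) implies
$$\min_{\Theta_{2K}}\big(\Phi+\tfrac\delta2u_+^2\big)\ge v+\tfrac\delta2(b^G)^2-C\delta^2-o_{\mathbb P}(1).$$
Apply Proposition 1(a) with $\lambda$ and $\gamma$ divided by $1+\delta$. We obtain
$$\delta R_{\sf train}\ge\delta(b^G)^2-C\delta^2-o_{\mathbb P}(1).$$
Therefore $R_{\sf train}-(b^G)^2\to0$. These two variables are independent, so both concentrate.

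*Finite width.* Apply (11) with $N=p$ to a near-minimizer. Since $t^2p\to\infty$, width $p$ attains $\inf J_n+o_{\mathbb P}(1)$. ∎

## Appendix A. Proof of Proposition 1

### A.1 Cells

Identify $\mathsf P_jg$ isometrically with a symmetric tensor $T_j(g)$, so that $T_j(\sigma_w)=\mu_jw^{\otimes j}$. Let $\|T\|_{(i)}$ be the operator norm of $T$ viewed as a $d^i\times d^{j-i}$ matrix. Define the seminorm
$$\Lambda(g)=\|\mathsf P_{\le1}g\|+\sum_{j\ge2}2^{-j}\max_{0<i<j}\|T_j(g)\|_{(i)}\ \le\ 2\|g\|.$$

**Lemma 3.**

*(i) If $\Lambda(g)\to0$ and $\|\mathsf P_jg\|\le C|\mu_j|$ for $j\ge2$, then $\mathbb Ee^{ig}-e^{-\|g\|^2/2}\to0$.*

*(ii) $\Theta_K$ is covered by $e^{o(n)}$ sets $\{\theta\in\Theta_K:\Lambda(f_\theta-h)\le Ct^{1/32}\}$, where each center $h$ is a network in $\Theta_K$.*

*(iii) For $\theta\in\Theta_K$ and $N\ge t^{-2}$, we have $\mathbb E\Lambda(f_{\theta^N}-f_\theta)\le C\sqrt t$.*

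*Proof.* (i) The contraction of $T_j$ with itself along $i$ indices has norm at most $\|T_j\|_{(i)}\|T_j\|_F\to0$. Finitely many chaos variables with bounded variances and vanishing contractions are jointly asymptotically Gaussian [NP05, PT05]. The components of high degree are uniformly small in $L^2$.

(ii) Let $E$ be the span of the eigenvectors of $\Sigma_a$ with eigenvalue above $\sqrt t$. The Frobenius bound gives
$$\int|P_Ew|^2da\le K^2/\sqrt t.$$
Discard the neurons with $|P_Ew|>t^{1/8}$, whose mass is at most $K^2t^{-3/4}$. Project the others onto $E^\perp$ and normalize them. Call the new measure $a'$ and its function $f'$. Then $\|\Sigma_{a'}\|_{\rm op}\le2\sqrt t$.

By Schur's product theorem, the kernel $\langle w,w'\rangle^i$ has operator norm at most $\|\Sigma_{a'}\|_{\rm op}$ on $L^2(a')$ for every $i\ge1$. By Cauchy–Schwarz, $\|T_j(f')\|_{(i)}\le|\mu_j|\,\|\Sigma_{a'}\|_{\rm op}$. Hence $\Lambda(f')\le C\sqrt t$.

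The difference $f_\theta-f'$ belongs to the set
$$\{f_0:\|f_0\|\le K\}+K^2t^{-3/4}\,\mathrm{absconv}\{\sigma_w\}+\frac Kt\,\mathrm{absconv}\{\sigma_w-\sigma_{w'}:|w-w'|\le2t^{1/8}\}.$$
This set does not depend on $\theta$. By (9), its Gaussian width is at most $Ct^{1/16}\sqrt n$. By Sudakov's inequality, it is covered by $\exp(Ct^{1/16}n)$ balls of $L^2$ radius $t^{1/32}$. Two networks whose differences fall in the same ball are within $Ct^{1/32}$ in $\Lambda$.

(iii) A flattening of $T_j(f_{\theta^N})$ is a sum of independent matrices $Y_l$ of rank at most one and norm at most $Ct$. Symmetrize, and expand the fourth Schatten moment. This gives
$$\mathbb E\Big\|\sum_l(Y_l-\mathbb EY_l)\Big\|_{\rm op}^4\le C\,\mathbb E\Big\|\sum_lY_lY_l^{\mathsf T}\Big\|_F^2+C\,\mathbb E\Big\|\sum_lY_l^{\mathsf T}Y_l\Big\|_F^2\le Ct^2\,\mathbb E\|\Sigma_{a^N}\|_F^2 .$$
The right side is at most $Ct^2$ by (11). Sum over $i$ and $j$. ∎

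A *cell* is a set of the form in (ii), with any fixed $K$ and $C$. Cells are convex. The next three lemmas hold for an arbitrary sequence of cells, so their errors are uniform over cells.

### A.2 A partly Gaussian model on each cell

Fix a cell $\mathcal C$ with center $h$, and put $Y=y-h$ and $g_\theta=f_\theta-h$. For a subspace $\mathcal V\subset L^2$, write $g^\perp=g-P_{\mathcal V}g$ and define
$$e_\theta=Y-P_{\mathcal V}g_\theta-G'(g_\theta^\perp),\tag{13}$$
where $G'$ is an independent white noise. The *hybrid model* has $n$ independent copies of the process $(e_\theta)$ as its residuals.

**Lemma 4.** *There is a deterministic $\mathcal V$, of dimension growing as slowly as we wish, with the following property. For each fixed $m$, the laws of $(y-f_{\theta_l})_{l\le m}$ and $(e_{\theta_l})_{l\le m}$ are within $o(1)$ in $W_2$, uniformly over $\theta_1,\dots,\theta_m\in\mathcal C$. Unit vectors of $\mathcal V$ are uniformly asymptotically standard normal.*

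*Proof.* Fix $\delta>0$ and $m$. Call $g$ admissible if it is a combination of at most $m$ functions $g_\theta$ with coefficients bounded by $m$. Start from $\mathcal V_0=\{0\}$. At step $l$, look for an admissible $g_l$ and a number $|s_l|\le m^2$ such that
$$\big|\mathbb E[e^{is_lY}D_l]\big|>\delta,\qquad D_l=e^{ig_l}-e^{-\|g_l^\perp\|^2/2}\,e^{i(g_l-g_l^\perp)},\tag{14}$$
where $\perp$ refers to $\mathcal V_{l-1}$. If they exist, add $g_l$ to the subspace. Otherwise stop.

Condition (14) forces $\|g_l^\perp\|\ge c\delta$. So, after any fixed number of steps, unit vectors of $\mathcal V_l$ are bounded combinations of functions $g_\theta$, and Lemma 3(i) applies to them. Expanding the product and applying that lemma to each term gives $\mathbb E[D_l\overline{D_{l'}}]\to0$ for $l'<l$.

The functions $e^{isY}$, $|s|\le m^2$, are covered by a bounded number of $L^2$ balls of radius $\delta/4$. By Bessel's inequality, each center has correlation above $\delta/2$ with only $O(\delta^{-2})$ of the $D_l$. Hence, for large $d$, the procedure stops after a bounded number of steps.

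When it stops, the joint characteristic functions in the statement differ by at most $\delta$ on $[-m,m]^m$. Let $\delta\to0$ and $m\to\infty$ sufficiently slowly. Unit vectors of $\mathcal V$ remain asymptotically standard normal, so their squares are uniformly integrable. The same is true of $Y^2$ and $g_\theta^2$. Weak approximation therefore implies approximation in $W_2$. ∎

We use the Gaussian min-max theorem [Gor88, TOH15] in the following form. Over compact sets, with $Q$ and the processes continuous and with $\mathsf z\sim\mathsf N(0,I_n)$, let
$$\mathsf P=\min_\theta\max_\psi\Big[\sum_i\psi_iG_i(g_\theta)+Q(\theta,\psi)\Big],\qquad \mathsf A=\min_\theta\max_\psi\Big[\|g_\theta\|\langle\mathsf z,\psi\rangle+|\psi|G(g_\theta)+Q(\theta,\psi)\Big].$$
Then $\mathbb P(\mathsf P<c)\le2\mathbb P(\mathsf A\le c)$. If the sets are convex, $g_\theta$ is affine and $Q$ is convex–concave, then also $\mathbb P(\mathsf P>c)\le2\mathbb P(\mathsf A\ge c)$. The statement in $L^2$ follows from the usual one by finite-dimensional approximation.

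Let $[v]_B$ denote clipping to $[-B,B]$, and let $L_B(v)=[v]_B^2/2$ for $B\in[1,\infty]$. Let $J^{B}$ be $J_n$ with the loss $L_B$, and let $J^{B}_{\rm hyb}$ be its version in the hybrid model.

**Lemma 5.** *For finite $B$,*
$$\min_{\mathcal C}(J^B_{\rm hyb}+\Psi)\ge\mathbb E\min_{\mathcal C}(\Phi+\Psi)-o_B(1)-o_{\mathbb P}(1),$$
*where $o_B(1)\to0$ as $B\to\infty$. For a deterministic compact convex set $\mathcal C'\subset\mathcal C$,*
$$\min_{\mathcal C'}J^\infty_{\rm hyb}\le\mathbb E\min_{\mathcal C'}\Phi+o_{\mathbb P}(1).$$

*Proof.* Put $\tilde e_{\theta,i}=Y_i-(P_{\mathcal V}g_\theta)(x_i)-\|g_\theta^\perp\|\mathsf z_i$. These variables range over a bounded subset of a space of slowly growing dimension. The law of large numbers and Lemma 4 give, uniformly on $\mathcal C$,
$$\|\tilde e_\theta\|_n=\|y-f_\theta\|+o_{\mathbb P}(1),\qquad \|[\tilde e_\theta]_B\|_n\ge\|y-f_\theta\|-o_B(1)-o_{\mathbb P}(1).$$
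Also $G(g_\theta^\perp)=G(f_\theta)+o_{\mathbb P}(\sqrt n)$ uniformly. We apply the min-max theorem conditionally on the data.

For the first claim, bound $\frac12\|[e_\theta]_B\|_n^2$ from below by
$$\min_v\max_{\|\psi\|_n\le B}\ \tfrac12\|[v]_B\|_n^2+\langle\psi,e_\theta-v\rangle_n ,$$
with $v$ in an arbitrarily large ball. The corresponding auxiliary expression is
$$\min_v\ \tfrac12\|[v]_B\|_n^2+B\Big(\|\tilde e_\theta-v\|_n-\frac{G(g_\theta^\perp)}{\sqrt n}\Big)_+ .$$
Clipping is 1-Lipschitz, so $\|\tilde e_\theta-v\|_n\ge\|[\tilde e_\theta]_B\|_n-\|[v]_B\|_n$. For $B$ large, the auxiliary expression is therefore w.h.p. at least
$$\tfrac12\big(\|[\tilde e_\theta]_B\|_n-G(g_\theta^\perp)/\sqrt n\big)_+^2.$$

For the second claim, write $\frac12\|e\|_n^2=\max_\psi\{\langle\psi,e\rangle_n-\frac12\|\psi\|_n^2\}$. The auxiliary expression is now $\frac12(\|\tilde e_\theta\|_n-G(g_\theta^\perp)/\sqrt n)_+^2$. Both claims follow from these expressions and (10). ∎

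For a probability measure $\pi$ with $\pi(\mathcal C)>0$, define the free energy
$$\mathcal F(\mathcal C)=-\frac1{\beta n}\log\int_{\mathcal C}e^{-\beta n(J^B+\Psi)}\,d\pi ,$$
and define $\mathcal F_{\rm hyb}(\mathcal C)$ in the same way. Each is at least the corresponding minimum.

**Lemma 6.** *For fixed $\beta>0$ and $B\le\infty$, we have $\mathbb E\mathcal F(\mathcal C)-\mathbb E\mathcal F_{\rm hyb}(\mathcal C)\to0$, uniformly in $\pi$.*

*Proof.* Replace the samples one at a time. One replacement changes the mean by $(\beta n)^{-1}(\mathbb E\log Z-\mathbb E\log Z')$, where
$$Z=\int e^{-\beta L_B(y-f_\theta)}d\nu,\qquad Z'=\int e^{-\beta L_B(e_\theta)}d\nu .$$
Here $\nu$ is the Gibbs measure of the other samples, on which we condition.

Both variables lie in $[0,1]$. By Lemma 4, their moments of each fixed order differ by $o(1)$, uniformly in $\nu$. By Jensen's inequality, $0\le-\log Z\le\frac\beta2\int(y-f_\theta)^2d\nu$, which is uniformly integrable. The same holds for $Z'$. Approximating a truncated logarithm by polynomials gives $\mathbb E\log Z-\mathbb E\log Z'=o(1)$. ∎

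### A.3 From free energies to minima

**Smoothing.** Fix a small $\delta>0$. Let $\mathsf J$ be a rotationally invariant random antisymmetric matrix with all singular values equal to one, except for one zero when $d$ is odd. Let $O=e^{\phi\mathsf J}$, with $\phi$ uniform on $[\delta/2,\delta]$. Define $S\theta$ by averaging $a$ over $w\mapsto Ow$. This is an affine map of $\Theta_K$ into itself.

Since $\|O-I\|_{\rm op}\le\delta$, the component of degree $j$ changes by at most $j\delta$ times its norm. Using (8), (9) and contraction, we obtain
$$\mathbb E\sup_{\Theta_K}\Big[\|f_{S\theta}-f_\theta\|+\|\Sigma_{Sa}-\Sigma_a\|_F+\frac{|G(f_{S\theta}-f_\theta)|}{\sqrt n}+\frac1n\sum_i|f_{S\theta}-f_\theta|(x_i)\Big]=o_\delta(1),\tag{15}$$
where $o_\delta(1)\to0$ as $\delta\to0$, uniformly in $d$.

**The reference measure.** Let $N=\lceil(\delta t)^{-2}\rceil$. Let $\theta'$ be $(S\theta)^N$ with $f_0$ rounded to a $t$-net of size $(C/t)^{d+1}$. Let $\pi$ be the uniform measure on such networks: directions, signs (including the empty neuron) and net point are independent and uniform.

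The law of $Ow$ is invariant under rotations fixing $w$. Given $\mathsf J$, its angle with $w$ is spread over an interval whose length and position are of order $\delta|\mathsf Jw|$. Its relative entropy with respect to the uniform law is therefore at most $C_\delta d$. The law of $\theta'$ thus has relative entropy at most $C_\delta n$ with respect to $\pi$. Consequently,
$$\mathbb P(\theta'\in\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad\pi(\mathcal A)\ge e^{-C_\delta n}.\tag{16}$$

**Proof of (a).** Fix $B<\infty$, and let $\theta$ minimize $J_n+\Psi$ on $\Theta_K$. The loss $L_B$ is Lipschitz and lies below the square loss. Apply (11) and (15). Outside a set of data of probability $o_\delta(1)+o(1)$, with conditional probability at least $1/2$ we have
$$\theta'\in\Theta_{2K},\qquad (J^B+\Psi)(\theta')\le(J_n+\Psi)(\theta)+o_\delta(1).$$
Cover $\Theta_{2K}$ by $e^{o(n)}$ cells. By (16), one of them satisfies
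$$\mathcal F(\mathcal C)\le(J_n+\Psi)(\theta)+o_\delta(1)+C_\delta/\beta .$$

Changing one sample changes $\mathcal F(\mathcal C)$ by at most $B^2/n$. By the bounded differences inequality and a union bound, all these free energies are simultaneously within $o_{\mathbb P}(1)$ of their means. By Lemmas 5 and 6, each mean is at least
$$\mathbb E\min_{\Theta_{2K}}(\Phi+\Psi)-o_B(1)-o(1).$$
Let $d\to\infty$, $\beta\to\infty$, $\delta\to0$ and $B\to\infty$, in this order, and use (10).

**Proof of (b).** Take $B=\infty$ and $\Psi=0$, and put $v=\mathbb E\min_{\Theta_K}\Phi$. By (15), (10) and Lemma 3(ii), there is a deterministic cell $\mathcal C_0$ such that the convex set $\mathcal C'=S(\Theta_K)\cap\mathcal C_0$ satisfies
$$\mathbb E\min_{\mathcal C'}\Phi\le v+o_\delta(1)+o(1).$$
Let $\mathcal C$ be the cell in $\Theta_{2K}$ with the same center and twice the radius, and use its hybrid model. By Lemma 5, w.h.p. some $S\theta\in\mathcal C'$ has $J^\infty_{\rm hyb}(S\theta)\le v+o_\delta(1)$.

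Consider the seminorm $g\mapsto\|(P_{\mathcal V}g)(x_i)+G_i(g^\perp)\|_n$. By Chevet's inequality and (9), it is w.h.p. bounded on all $\sigma_w$ and on unit affine functions. So (11) and Lemma 3(iii) show that, with conditional probability at least $1/2$, we have $\theta'\in\mathcal C$ and $J^\infty_{\rm hyb}(\theta')\le v+o_\delta(1)$. By (16), $\pi(\mathcal C)\ge e^{-C_\delta n}$, and w.h.p.
$$\mathcal F_{\rm hyb}(\mathcal C)\le v+o_\delta(1)+C_\delta/\beta .$$

Jensen's inequality bounds this free energy by $C_\delta/\beta$ plus an average of the objective over $\mathcal C$. It is therefore uniformly integrable, and the bound holds in expectation up to $o(1)$. Now use Lemma 6 and $\inf J_n\le\mathcal F(\mathcal C)$. Let $\beta\to\infty$ and then $\delta\to0$. ∎

## Appendix B. Proofs of Theorems 2 and 3

By Theorem 1, it suffices to analyze $\Phi$. In this appendix $o(1)$ is meant in probability, and $t=(\alpha k)^{-1/2}(1+o(1))$. Let $U$ be the span of the $u_l$.

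Extend $H$ to the unit ball with the same covariance formula, and write
$$H(w)=\langle w,Aw\rangle+H_+(w).$$
Here $A$ is a GOE matrix with limiting spectrum $[-1,1]$. The field $H_+$ is independent of $A$ and contains the degrees at least four.

### B.1 Facts about spin glasses and spiked matrices

**(F1)** [CS17, JT17] Let $X$ be a centered Gaussian field on the sphere $|x|^2=Q$, with covariance $\zeta(\langle x,x'\rangle)/d$. Here $\zeta$ is a power series with nonnegative coefficients and $\zeta(0)=0$. Then $\max X$ converges, and its limit is at most
$$\frac12\Big[\zeta'(0)\varphi(0)+\int_0^Q\big(\zeta''\varphi+1/\varphi\big)\Big]$$
for every concave nonincreasing $\varphi$ that is positive on $[0,Q)$. If $\zeta'(Q)\ge Q\zeta''(Q)$, the limit equals $\sqrt{Q\zeta'(Q)}$. Deviations of constant size have probability $e^{-cd}$.

**(F2)** [Sub21] W.h.p. the following holds for every $x$ in the unit ball and every subspace $E$ of a given dimension $o(d)$. There is $x'$ orthogonal to $x$ and $E$, with $|x+x'|=1$ and
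$$H(x+x')\ge H(x)+\int_{|x|^2}^1\omega-o(1).$$
Indeed, Subag shows that at every point the Hessian has order $d$ eigenvalues above $2\omega(|x|^2)-\delta$. His ascent takes a bounded number of orthogonal steps in such directions, so the steps can also avoid $E$.

These results are stated for rapidly decaying mixtures. They extend to ReLU by truncation. Since $\xi'(1)<\infty$, the Sudakov–Fernique inequality shows that the terms of high degree are uniformly small on each sphere of radius at most one.

Apply (F1) to $\zeta(x)=\xi(s+x)-\xi(s)-\Delta x$ and $Q=1-s$, with $\Delta\in\{0,s\}$. For $q\in[s,1)$, choose $\varphi(x)=1/\omega(\max(s+x,q))$, which is concave. This gives
$$\max X\le\mathsf B(q)-\tfrac12\big(s\,\omega(q)+\Delta/\omega(q)\big)+o(1).\tag{17}$$

We have $\mathsf B'=\frac12\omega'\,(q-\xi'/\xi'')$. The derivative in $q$ of the expression minimized in (6) therefore has the sign of $(q-s)\xi''(q)-\xi'(q)+s$. For $0<s<1$, this is negative on $(0,s]$ and then increases to $+\infty$. So the infimum is attained at the unique $q_s\in(s,1)$ where it vanishes, and
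$$\xi'(q_s)-s=(q_s-s)\,\xi''(q_s),\qquad \mathcal E(s)=(q_s-s)\,\omega(q_s)+\int_{q_s}^1\omega .\tag{18}$$
The function $\mathcal E$ is concave and continuous on $[0,1]$, with $\mathcal E(1)=0$ and $\mathcal E(s)\le E_0-s$.

**(F3)** For $\vartheta>0$, let $z_0=\max_{\chi\in[0,1]}\{\vartheta\chi+\sqrt{1-\chi}\}$, and let $\chi$ be the maximizer. Thus $z_0=\vartheta+1/(4\vartheta)$ if $\vartheta>1/2$, and $z_0=1$ otherwise. Let $V$ be the top $k$-dimensional eigenspace of $A+\vartheta P_U$. Then:

- the top $k$ eigenvalues are $z_0+o(1)$;
- the others are uniformly within $o(1)$ of the semicircle quantiles;
- $\operatorname{tr}(P_UP_V)/k\to\chi$.

The usual argument [BGN11] works for $k=o(d)$. For $z>1$, the compression of $(z-A)^{-1}$ to $U$ is $2(z-\sqrt{z^2-1})\,I+o(1)$ in operator norm. This follows from rotation invariance, concentration, and a net of size $e^{O(k)}$. It locates the outliers, and interlacing locates the other eigenvalues. Finally, $\operatorname{tr}(P_UP_V)$ is the derivative in $\vartheta$ of the sum of the top $k$ eigenvalues, which is convex in $\vartheta$.

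### B.2 Ground states with a prescribed overlap

**Lemma 7.** *Let $D$ be a symmetric matrix independent of $H_+$, with a $k$-dimensional invariant subspace $V$. Suppose its eigenvalues on $V$ are $z+o(1)$, and those on $V^\perp$ are uniformly within $o(1)$ of the semicircle quantiles. Put $W(w)=\langle w,Dw\rangle+H_+(w)$.*

*(i) $\sup_{|w|=1}W(w)\le\max_s\{zs+\mathcal E(s)\}+o(1)$.*

*(ii) Fix $s\in[0,1]$ and $k\ll N\ll\min(d,k^{3/2})$. Let $v_1,\dots,v_N$ be independent uniform unit vectors of $V$. There are mutually orthogonal $x_j\in V^\perp$, with $|x_j|^2=1-s$, such that*
$$\frac1N\sum_jW(\sqrt s\,v_j+x_j)\ge zs+\mathcal E(s)-o(1).$$

*Proof.* By rotation invariance of $H_+$, we may assume, up to a uniform error $o(1)$, that $V$ is deterministic and $D=zP_V+P_{V^\perp}AP_{V^\perp}$. For unit $v\in V$ we have $W(\sqrt sv)=zs+o(1)$ uniformly. The field
$$X_v(x)=W(\sqrt sv+x)-W(\sqrt sv),\qquad x\in V^\perp,$$
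has mixture $\zeta(x)=\xi(s+x)-\xi(s)-sx$. Part (i) follows from (17), a union bound over a net of size $e^{O(k)}$ in the unit ball of $V$, and the modulus of continuity (9).

In (ii), the case $s=1$ is immediate and the case $s=0$ follows from (F2). Let $0<s<1$ and $Q=q_s-s$. By (18), $\zeta'(Q)=Q\zeta''(Q)$. By (F1), the maximum of $X_v$ on $|x|^2=Q$ tends to $\sqrt{Q\zeta'(Q)}=Q\omega(q_s)$. We show that the maximizers for different $v_j$ can be made orthogonal.

*Step 1: two copies.* Let $X'$ be $X=X_v$ with its linear term resampled. Consider $X(x)+X'(x')$ on pairs with $|x|^2=|x'|^2=Q$ and $\langle x,x'\rangle=\tau$. Its covariance is a sum of convex functions of the four overlaps between two such pairs. Replace these functions by their tangent lines and apply the Sudakov–Fernique inequality. With $\eta=\zeta'(\tau)-\zeta'(0)$, the expected maximum is at most
$$\sqrt{(Q+\tau)(\zeta'(Q)+\eta)}+\sqrt{(Q-\tau)(\zeta'(Q)-\eta)}.$$

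For $\tau\ne0$ we have $|\eta|<|\tau|\zeta''(Q)=|\tau|\zeta'(Q)/Q$. By Cauchy–Schwarz, the bound is then strictly smaller than $2\sqrt{Q\zeta'(Q)}$. Use concentration, a grid of values of $\tau$, and (9). For every $\delta>0$, the maximizers of $X$ and $X'$ have overlap above $\delta$ with probability at most $e^{-c_\delta d}$.

*Step 2: small subspaces.* Let $\nu$ be the law of the maximizer conditionally on the nonlinear terms of $X$. By Step 1 and Markov's inequality, w.h.p. $\nu^{\otimes2}(\langle x,x'\rangle>\delta)\le e^{-c_\delta d/2}$.

Suppose $\nu(|P_Ex|>\epsilon)>\epsilon$ for a subspace $E$ of dimension $o(d)$. By a covering of the unit ball of $E$, there is a set of $\nu$-mass $e^{-o(d)}$ on which $P_Ex$ stays within $\epsilon/4$ of a fixed vector of length at least $\epsilon$. The conditional mean of $x$ on this set has length at least $3\epsilon/4$. Hence $\nu^{\otimes2}(\langle x,x'\rangle>\epsilon^2/4)\ge e^{-o(d)}$, a contradiction. So the maximizer has projection $o(1)$ on any subspace of dimension $o(d)$ chosen without seeing the linear term.

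*Step 3: construction.* Condition on the $v_j$. The linear terms of the fields $X_{v_j}$ are jointly independent of their nonlinear terms. Their covariances are $(\arcsin q-q)I/d$, with $q=s\langle v_j,v_l\rangle$. The squared off-diagonal correlations sum to $O_{\mathbb P}(N^2/k^3)=o(1)$. We may therefore replace the linear terms by independent ones, at an average cost $o(1)$.

Take the maximizers in order. Project each one away from the span of the previous ones, and rescale it to squared length $Q$. By Step 2 and (9), the average loss is $o(1)$.

Finally, extend the resulting points to the unit sphere, one at a time, using (F2). Choose each extension orthogonal to $V+AV$ and to all vectors already constructed. The function $W-H$ is constant along such an extension, so $W$ gains $\int_{q_s}^1\omega-o(1)$. Now use (18). ∎

### B.3 An optimality test

Fix $b>0$. Let $f^\circ$ be a function with no affine part and let $\Sigma^\circ$ be a symmetric matrix, with $\|f^\circ\|$ and $\|\Sigma^\circ\|_F$ bounded. Put $r^\circ=\|y-f^\circ\|$ and
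$$W_\varsigma(w)=\varsigma\Big[\frac{\langle y-f^\circ,\sigma_w\rangle}{r^\circ t}+H(w)\Big]-\frac{2\gamma\langle w,\Sigma^\circ w\rangle}{bt}.$$

**Lemma 8.** *Suppose $\sup W_\pm\le\lambda/b+o(1)$. Suppose also that, for some fixed $K$, there is $\theta^\circ\in\Theta_K$ for which*
$$\|f_{\theta^\circ}-f^\circ\|,\qquad \|\Sigma_{a^\circ}-\Sigma^\circ\|_F,\qquad u(\theta^\circ)-b,\qquad t\int(\lambda-bW_\varsigma)\,da^\circ$$
*are all $o(1)$. Then $\|f^G-f^\circ\|\to0$ and $b^G\to b$.*

*Proof.* Bound $u_+^2/2$, $\|y-f\|$ and $\|\Sigma\|_F^2$ from below by their tangents at $b$, $f^\circ$ and $\Sigma^\circ$. Uniformly on each $\Theta_K$, this gives
$$\Phi(\theta)\ge\frac{b\langle y-f^\circ,y\rangle}{r^\circ}-\frac{b^2}2-\gamma\|\Sigma^\circ\|_F^2+t\int(\lambda-bW_\varsigma)\,da-o(1).$$
Equality holds up to $o(1)$ at $\theta^\circ$. Thus $\theta^\circ$ is a near-minimizer of $\Phi$, and (12) applies. ∎

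### B.4 Proof of Theorem 2

**First-order conditions.** Let $(M,s,\chi)$ minimize (7). Then $b>0$: this is clear if $M=0$, and otherwise we could lower the objective by decreasing $M$. Put
$$r=\sqrt{\rho^2+\mathsf R},\qquad \vartheta=\sqrt{\tfrac\alpha2}\,\frac Fr,\qquad \eta_1=\sqrt{\tfrac\alpha2}\,\frac\kappa r,\qquad \eta_2=\sqrt{\tfrac\alpha2}\,\frac{4\gamma\kappa}b .$$
If $\kappa>0$, the first-order condition in $\chi$ says that $\chi$ is the maximizer in (F3). If $\kappa=0$, the objective does not depend on $\chi$, and we choose that maximizer. Let $z=z_0-\eta_1-\eta_2$.

The map $(M,Ms)\mapsto M\mathcal E(s)$ is concave and homogeneous, hence superadditive. Perturb $(M,Ms)$ by adding $\delta(1,s')$, and separately by rescaling it. This gives
$$zs'+\mathcal E(s')\le\lambda/b\quad\text{for all }s'\in[0,1],\qquad M\big(zs+\mathcal E(s)-\lambda/b\big)=0.\tag{19}$$
In particular $E_0\le\lambda/b$. Also $z\ge1$. This is clear if $\kappa=0$, and otherwise it follows from (19) and $\mathcal E(s)\le E_0-s$.

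**The bound on $W_\pm$.** Let $V$ be as in (F3). Let $f^\circ$ be the element of the second chaos with tensor $\kappa P_V/\sqrt k$, and let $\Sigma^\circ=\sqrt2\,\kappa P_V/\sqrt k$. By (F3), $\|f^\circ-f_*\|^2\to\mathsf R$. Since $\mu_2=1/\sqrt2$,
$$W_\pm(w)=\Big\langle w,\big[\pm(A+\vartheta P_U-\eta_1P_V)-\eta_2P_V\big]w\Big\rangle\pm H_+(w)+o(1).$$
The eigenvalues on $V$ are $z+o(1)$ for $W_+$ and are negative for $W_-$. Lemma 7(i) and (19) give $\sup W_\pm\le\lambda/b+o(1)$.

**The network.** Take $w_j=\sqrt sv_j+x_j$ from Lemma 7(ii), applied to $W_+$. Give each the positive weight $M/(tN)$, and take $f_0=0$. Since the $x_j$ are orthogonal and the $v_j$ are independent,
$$\Big\|\Sigma_{a^\circ}-\frac{Ms}{tk}P_V\Big\|_F^2=O_{\mathbb P}\Big(\frac kN\Big),\qquad \|\mathsf P_{\ge4}f_{\theta^\circ}\|^2\le\frac{Ck}{N^2}\sum_{j,l}\langle w_j,w_l\rangle^4=O_{\mathbb P}\Big(\frac kN+\frac1k\Big).$$
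These are the first two conditions of Lemma 8. The fourth follows from Lemma 7(ii) and (19).

For the third, note that $W_+-H$ is, up to $o(1)$, the quadratic form of $\vartheta P_U-(\eta_1+\eta_2)P_V$. This matrix has Frobenius norm $O(\sqrt k)$. Hence
$$t\int H\,da^\circ\to M\big(zs+\mathcal E(s)\big)-Ms(\vartheta\chi-\eta_1-\eta_2)=M\mathcal E(s)+Ms\sqrt{1-\chi},$$
which says that $u(\theta^\circ)\to b$. Lemma 8 and Theorem 1 complete the proof. ∎

### B.5 Proof of Theorem 3

Take $f^\circ=0$ and $\Sigma^\circ=0$, so that $r^\circ=\sqrt{\alpha_c}$, and let $b=\lambda/E_0\le r^\circ$. By (F2) and (17), there are $N$ orthonormal vectors with $H=E_0+o(1)$, where $k\ll N\ll d$. Spread the mass $(r^\circ-b)/(E_0t)$ evenly over them. The resulting $\theta^\circ$ satisfies
$$\|f_{\theta^\circ}\|+\|\Sigma_{a^\circ}\|_F\to0,\qquad u(\theta^\circ)\to b,\qquad \Phi(\theta^\circ)\to br^\circ-b^2/2,$$
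and it satisfies the fourth condition of Lemma 8. Here
$$W_\pm(w)=\pm\Big[H(w)+\sqrt{\alpha/\alpha_c}\sum_l\xi(\langle u_l,w\rangle)\Big]+o(1).$$
Since $\xi\ge0$, we have $\sup W_-\le E_0+o(1)$.

**The case $\alpha\le\alpha_c$.** Put $m=|P_Uw|$. The series $\xi$ is even with nonnegative coefficients, so $\sum_l\xi(\langle u_l,w\rangle)\le\xi(m)$. Apply (17) with $s=m^2$, $\Delta=0$ and $q=m$, uniformly over the unit ball of $U$ as in Lemma 7(i). This gives
$$W_+(w)\le\xi(m)+\mathsf B(m)-\tfrac12m^2\omega(m)+o(1).$$
The right side equals $E_0$ at $m=0$, and its derivative is
$$\big[\arcsin m-m\,\omega(m)\big]+\tfrac12\omega'(m)\big[m-m^2-\sqrt{1-m^2}\arcsin m\big].$$
The first bracket is nonpositive because $(m\omega)'=(1-m^2/2)(1-m^2)^{-5/4}\ge(1-m^2)^{-1/2}$. The second is nonpositive because $\arcsin m\ge m$ and $\sqrt{1-m^2}\ge1-m$. So $\sup W_+\le E_0+o(1)$. Lemma 8 and Theorem 1 prove part 1.

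**The case $\alpha>\alpha_c$.** Let $\vartheta=\frac12\sqrt{\alpha/\alpha_c}>\frac12$. Since $\xi(q)\ge q^2/2$, we have $W_+(w)\ge H(w)+\vartheta|P_Uw|^2-o(1)$.

Let $v_1,\dots,v_k$ be the top eigenvectors of $A+\vartheta P_U$, whose eigenvalues tend to $z_0>1$. By (F2), we can extend the vectors $\sqrt s\,v_l$ to orthonormal vectors $w_l$, moving orthogonally to $U+V$. For a small fixed $s>0$,
$$W_+(w_l)\ge z_0s+\int_s^1\omega-o(1)\ge E_0+c.$$

Add these neurons to $\theta^\circ$, each with weight $\delta/(tk)$. Both $f$ and $\Sigma$ change by $O(\delta)$ in norm. By Taylor expansion, $\Phi$ changes by
$$\frac\delta k\sum_l\big(\lambda-bW_+(w_l)\big)+O(\delta^2)+o(1).$$
For $\delta$ small, this gives $\min\Phi\le br^\circ-b^2/2-c'$ w.h.p.

On the other hand, $\sup|H|\le E_0+o(1)$. Hence, uniformly on $\Theta_{K_0}$,
$$\Phi(\theta)\ge b\,u(\theta)-\tfrac12b^2+\lambda t|a|\ge b\|y-f_\theta\|-\tfrac12b^2-o(1).$$
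Therefore $r^G\le r^\circ-c'/b+o(1)$, and Theorem 1 gives part 2. ∎
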